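# Exact controllability of two and three dimensional third grade fluids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the incompressible third grade fluid equations in a smooth bounded domain of $\mathbb R^2$ or $\mathbb R^3$, with Navier-slip boundary conditions and a force confined to a fixed region $\omega$. We prove that every $H^3$ velocity field can be driven exactly to every other one, in any prescribed time, if and only if $\omega$ meets each connected component of the boundary. No smallness is assumed, and second grade fluids are included. We first show that the cubic stress generates a dense set of directions from a localized force. Next, we build a trajectory that carries all fluid particles through $\omega$ and whose linearization is exactly controllable. A fixed point argument and a time reversal then give the global result. Finally, we show that for generic initial data every particle must visit the control region.

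**MSC:** 35Q35, 76A05, 76D55, 93B05

## 1. Introduction

This article deals with the exact controllability of a non-Newtonian fluid in a bounded domain $D\subset\mathbb R^d$, $d=2,3$. Given a time $T>0$, two velocity fields $y_0,y_1$ and a small region $\omega$, we look for a force $U$, vanishing outside $\omega$, such that the solution of
$$
\partial_tv(y)-\nu\Delta y+(y\cdot\nabla)v(y)+\sum_jv(y)^j\nabla y^j-(\alpha_1+\alpha_2)\operatorname{div}(A^2)-\beta\operatorname{div}(|A|^2A)=-\nabla\mathbf P+U \tag{1.1}
$$
that starts from $y_0$ equals $y_1$ at time $T$. Here $v(y)=y-\alpha_1\Delta y$ and $A=A(y)=\nabla y+\nabla y^T$.

Equation (1.1) describes the fluids of grade three that are compatible with thermodynamics [13]. The case $\beta=\alpha_1+\alpha_2=0$ is that of second grade fluids. Local solutions and small global solutions with Dirichlet conditions were obtained in [3]. With Navier-slip conditions, Busuioc and Iftimie [6] constructed global $H^2$ solutions. In the plane they also proved uniqueness and propagation of $H^3$ regularity.

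For perfect fluids, exact controllability is due to Coron [10] in dimension two and to Glass [14] in dimension three. The control has to act on each component of the boundary. For the Navier–Stokes equations, smoothing rules out arbitrary targets. Small-time global controllability to trajectories was proved under Navier conditions by Coron, Marbach and Sueur [11], and recent preprints [25, 26] treat no-slip walls.

Work on fluids of differential type has mostly concerned optimal control; see [4] for grade two and [17, 24] for stochastic fluids of grade three. Our starting point is the article of Tahraoui and Cipriano [23]. They steer a plane third grade fluid towards a desired velocity, in the least squares sense, with a force acting in all of $D$. The closest controllability result that we know is that of Ngo and Raugel [19], who proved approximate controllability of second grade fluids on the two dimensional torus by finitely many Fourier modes. We are not aware of an exact controllability theorem with localized force for (1.1), even for small data.

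There are two obstacles. First, the linearization at rest is pseudo-parabolic. Such equations neither smooth nor move singularities, and they are not null controllable from a fixed region, although moving regions can help [9]. So the fluid itself must be moved through $\omega$, as in the return method of [10, 14]. Second, that method relies on fast flows being almost inviscid. When $\beta>0$, fast flows are instead dominated by the cubic dissipation.

We use the cubic term as a source of control. Extracting new directions from a polynomial drift by large and brief controls is an idea from geometric control theory [16, 1, 15]. The main new ingredient is Proposition 4.1, which shows that the directions obtained in this way from an arbitrary ball span a dense subspace of $H^1$, modulo gradients. Its proof uses products of harmonic functions, in the spirit of [8, 12]. For the linearized equation, we combine a compactness argument of the type used in [5] with a maximal rank argument, as in finite dimensional control [22]. This avoids Carleman estimates. The last step joins approximate controllability, local exact controllability and time reversal, a scheme familiar from Schrödinger equations (see for instance [18]).

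The plan is the following. Section 2 contains the setting and the main results. In Section 3 we rewrite the state equation as a transport equation. Section 4 proves the density result, and Section 5 deduces approximate controllability. The linearized equation is studied in Section 6. Exact controllability is proved in Section 7, and the necessity of the geometric condition in Section 8.

## 2. Formulation of the control problem and main results

### 2.1. The state equation

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded, open and connected, with $C^\infty$ boundary $\Gamma$ and outer normal $\eta$. We do not assume that $D$ is simply connected. We supplement (1.1) with
$$
\operatorname{div}y=0\ \text{ in }D,\qquad y\cdot\eta=0,\quad (A(y)\eta)_{\tan}=0\ \text{ on }\Gamma. \tag{2.1}
$$
The moduli satisfy the thermodynamic restrictions, with $\alpha_1\neq0$:
$$
\nu\ge0,\qquad \alpha_1>0,\qquad \beta\ge0,\qquad |\alpha_1+\alpha_2|\le\sqrt{24\nu\beta}. \tag{2.2}
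$$
We only use that $\alpha_1>0$ and that either $\beta\neq0$ or $\beta=\alpha_1+\alpha_2=0$.

### 2.2. Functional spaces and notations

We set
$$
X=(H^1(D))^d,\qquad Y=(W^{2,4}(D))^d,\qquad \widetilde W=\{y\in(H^3(D))^d:\ y\text{ satisfies (2.1)}\}.
$$
The norms of $X$ and $L^2$ are written $\|\cdot\|$ and $\|\cdot\|_2$. The embedding $H^3\subset Y$ is compact, and $Y\subset C^1(\overline D)$. The spaces $H^2$ and $W^{1,4}$ are algebras, and multiplication by an element of $W^{1,4}$ is bounded on $H^1$. We write $\mathcal D(O)=(C_c^\infty(O))^d$ and $A:B=\sum A_{ij}B_{ij}$. The Leray projector is $\mathbb P$, and $\nabla H^2$ is the closed subspace of gradients in $X$.

We need the classical theory of the Stokes system
$$
z-\alpha_1\Delta z+\nabla\pi=f,\quad \operatorname{div}z=a\ \text{ in }D,\qquad z\cdot\eta=b_1,\quad (A(z)\eta)_{\tan}=b_2\ \text{ on }\Gamma \tag{2.3}
$$
(see [2, 21, 7]). For each integer $k\ge0$, a solution $(z,\pi)\in H^2\times H^1$ satisfies
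$$
\|z\|_{H^{k+2}}+\|\nabla\pi\|_{H^k}\le C_k\big(\|f\|_{H^k}+\|a\|_{H^{k+1}}+\|b_1\|_{H^{k+3/2}(\Gamma)}+\|b_2\|_{H^{k+1/2}(\Gamma)}\big) \tag{2.4}
$$
whenever the right side is finite. If $a,b_1,b_2$ vanish, there is a solution for every $f\in L^2$, and we write $z=Kf$. Thus $K$ annihilates gradients and maps $X$ onto $\widetilde W$. Moreover,
$$
Kv(y)=y\quad(y\in\widetilde W),\qquad m-v(Km)\in\nabla H^2\quad(m\in X).
$$
Finally, put
$$
F(y)=\nu\Delta y+(\alpha_1+\alpha_2)\operatorname{div}(A^2)+\beta\operatorname{div}(|A|^2A),\qquad \mathcal B(y,m)=(y\cdot\nabla)m+\sum_jm^j\nabla y^j .
$$

### 2.3. Control problem

Let $\omega$ be a nonempty relatively open subset of $\overline D$.

**Definition 2.1.** A *trajectory* on $[0,T]$ is a pair $(y,U)\in L^\infty(0,T;\widetilde W)\times L^2(0,T;X)$ satisfying (1.1), that is,
$$
\partial_t\mathbb Pv(y)=\mathbb P\big[F(y)-\mathcal B(y,v(y))+U\big].
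$$
It is *controlled from $\omega$* if the support of $U$, a closed subset of $[0,T]\times\overline D$, lies in $[0,T]\times\omega$.

These are the spaces of states and forces used in [23]. Applying $K$ to the equation gives $y\in H^1(0,T;H^2)$, hence $y\in C([0,T];Y)$. Lemmas 3.1 and 3.2 show that in fact $y\in C([0,T];\widetilde W)$, and that $y$ is determined by $y(0)$ and $U$.

### 2.4. Main results

**Theorem 2.1.** *Assume (2.2). The following statements are equivalent.*

*(i) The set $\omega$ meets every connected component of $\Gamma$.*

*(ii) For every $T>0$ and all $y_0,y_1\in\widetilde W$, there is a trajectory on $[0,T]$, controlled from $\omega$, with $y(0)=y_0$ and $y(T)=y_1$.*

*(iii) Every sufficiently small $y_0\in\widetilde W$ can be brought to rest in some finite time by a trajectory controlled from $\omega$.*

The second result shows that the mechanism of our proof is forced by the equation.

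**Theorem 2.2.** *Assume (2.2) and let $y_1\in\widetilde W$. There is a meagre set $\mathcal M\subset\widetilde W$ with the following property. If $(y,U)$ is a trajectory on any interval $[0,T]$, with $y(0)\notin\mathcal M$ and $y(T)=y_1$, then the graph of every particle path in $\overline D$ meets $\operatorname{supp}U$. If this trajectory is controlled from $\omega$, then*
$$
\int_0^T\|y\|_2^2\,dt\ge\frac1T\int_D\operatorname{dist}(x,\omega)^2dx. \tag{2.5}
$$

**Remark 2.1.**

1. In dimension three, the existence of an $H^3$ solution on all of $[0,T]$ is part of the conclusion (ii).
2. Under (i), the tracking problem of [23] still has admissible pairs if one confines the force to $\omega$ and imposes $y(T)=y_1$, provided the bound on the controls is large enough.
3. If $\overline\omega\ne\overline D$, then (2.5) shows that generic small data cannot be brought to rest along small trajectories. Our proof gives no upper bound on the size of the control.

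In Sections 3–7, $\alpha_1>0$ is fixed and $\nu,\alpha_2,\beta$ may have any sign. This is needed for the time reversal.

## 3. The equation for the momentum

In this section we replace $v(y)$ by an unconstrained field $m\in X$ that differs from it by a gradient, as in the impulse formulation of [20].

### 3.1. Transport

Let $u\in L^1(0,T;\widetilde W)$. Its flow $\Phi_u(t,s)$ sends positions at time $s$ to positions at time $t$. It is a volume preserving $C^1$ diffeomorphism of $\overline D$. Put $S_u(t,s)f=f\circ\Phi_u(s,t)$ and $I=|\int_s^t\|u\|_{H^3}|$. We use three standard facts.

* **(T1)** For $k=0,1,2$, the norm of $S_u(t,s)$ on $H^k$ is at most $e^{CI}$.
* **(T2)** For fixed $f\in H^k$, $k\le2$, we have $S_u(t,s)f\to f$ in $H^k$ as $I\to0$.
* **(T3)** The flow $\Phi_u(t,s)\in C^1(\overline D)$ depends continuously on $(u,t,s)$, with $u$ in the topology of $L^1(0,T;C^1(\overline D))$. Hence $S_u(t,s)$ is strongly continuous on $X$ in these parameters.

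The first is the energy estimate for the transport equation. The second follows from convergence in $L^2$ and (T1). The third follows from the differential equation for $\nabla\Phi_u$.

For $L\in C([0,T];\mathscr L(X))$, let $E(t,s)$, $0\le s,t\le T$, be the propagator of
$$
\partial_tr+(u\cdot\nabla)r=L(t)r. \tag{3.1}
$$
It is given by the iterated Duhamel series. It is therefore strongly continuous in $(u,L,t,s)$, and $E(t,s)^{-1}=E(s,t)$.

### 3.2. Local well-posedness

Set $N(m)=F(Km)-\sum_jm^j\nabla(Km)^j$ and consider
$$
\partial_tm+(Km\cdot\nabla)m=N(m)+g, \tag{3.2}
$$
where $g\in L^1(0,T;X)$. Solutions are taken in $C([0,T];X)$.

The map $N$ is a continuous polynomial both on $X$ and on $H^2$. Its cubic part is $\beta G(m,m,m)$, where
$$
\begin{aligned}
G(h_1,h_2,h_3)&=\operatorname{div}\mathcal T\big(A(Kh_1),A(Kh_2),A(Kh_3)\big),\\
\mathcal T(A_1,A_2,A_3)&=\tfrac13\big[(A_1:A_2)A_3+(A_1:A_3)A_2+(A_2:A_3)A_1\big].
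\end{aligned}
$$
The Sobolev product estimates and (2.4) give
$$
\|N(m)\|_{H^2}\le C(1+\|m\|^2)\|m\|_{H^2}, \tag{3.3}
$$
$$
\|N(m)-N(m')\|_2\le C(1+\|m\|+\|m'\|)^2\|m-m'\|_2. \tag{3.4}
$$

**Lemma 3.1.** *Solutions of (3.2) are determined by $m(0)$ and $g$. For $M>0$ there is $\tau(M)>0$ such that, if $\tau\le\tau(M)$ and $\|m_0\|+\int_0^\tau\|g\|\le M$, a solution with $m(0)=m_0$ exists on $[0,\tau]$ and satisfies $\|m\|\le3M$.*

*If a solution on $[0,T]$ has $m(0)\in H^2$ and $g\in L^1(0,T;H^2)$, then $m\in C([0,T];H^2)$ and*
$$
\sup_t\|m(t)\|_{H^2}\le\Big(\|m(0)\|_{H^2}+\int_0^T\|g\|_{H^2}\Big)\exp\Big(C\int_0^T(1+\|m\|^2)\Big). \tag{3.5}
$$

*Proof.* Consider the complete metric space of all $m\in C([0,\tau];L^2)$ with $\sup_t\|m(t)\|\le3M$. Define
$$
\widehat m(t)=S_{Km}(t,0)m_0+\int_0^tS_{Km}(t,s)\big(N(m)+g\big)\,ds.
$$
For small $\tau$, (T1) shows that $\widehat m$ lies in the same space. It also belongs to $C([0,\tau];X)$. The difference $w=\widehat m-\widehat{m'}$ solves
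$$
\partial_tw+(Km\cdot\nabla)w=N(m)-N(m')-(K(m-m')\cdot\nabla)\widehat{m'}.
$$
By (3.4) and the boundedness of $K:L^2\to L^\infty$, the right side has $L^2$ norm at most $C(M)\|m-m'\|_2$. So the map is a contraction for small $\tau$. The same estimate gives uniqueness.

For the last assertion, freeze $u=Km$ and solve the Duhamel equation locally in $H^2$, where $N$ is locally Lipschitz. This solution coincides with $m$, by uniqueness for the frozen equation in $X$. Then (T1), (3.3) and Gronwall's inequality give (3.5), so it extends to $[0,T]$. ∎

**Lemma 3.2.** *If $m$ solves (3.2) with $g=U+\nabla q$, where $U\in L^2(0,T;X)$ and $\nabla q\in L^2(0,T;\nabla H^2)$, then $(Km,U)$ is a trajectory. Conversely, if $(y,U)$ is a trajectory and $t_0\in[0,T]$, then (3.2) with $g=U$ has a solution such that $m(t_0)=v(y(t_0))$ and $Km=y$.*

*Proof.* Equation (3.2) reads $\partial_tm+\mathcal B(Km,m)=F(Km)+g$. Since $\mathcal B(y,\nabla\pi)=\nabla(y\cdot\nabla\pi)$, applying $\mathbb P$ proves the first claim.

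For the second, solve the linear equation $\partial_tm+\mathcal B(y,m)=F(y)+U$ with the given value at $t_0$. Then $w=\mathbb P(m-v(y))\in L^\infty(0,T;X)$ satisfies $\partial_tw+\mathbb P\mathcal B(y,w)=0$ and $w(t_0)=0$. The $L^2$ energy estimate gives $w=0$, so $Km=y$. ∎

### 3.3. A localization lemma

Call $L\in\mathscr L(X)$ *pseudolocal* if the commutator $[\theta,L]$ is compact for every scalar $\theta\in C^1(\overline D)$.

We can write $F(y)=a(\nabla y)\nabla^2y$, where $a$ is a tensor valued polynomial of degree at most two. Hence
$$
N(m)=L_0(Km)m,\qquad L_0(y)r:=a(\nabla y)\nabla^2Kr-\sum_jr^j\nabla y^j, \tag{3.6}
$$
and $L_0:Y\to\mathscr L(X)$ is a continuous polynomial. The linearization of (3.2) at $m\in H^2$ involves
$$
L(m)r:=N'(m)r-(Kr\cdot\nabla)m. \tag{3.7}
$$
The map $m\mapsto L(m)$ is continuous from $H^2$ to $\mathscr L(X)$.

**Lemma 3.3.** *The operators $L_0(y)$, $y\in Y$, and $L(m)$, $m\in H^2$, are pseudolocal.*

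*Proof.* By density we may take $\theta$ smooth. Let $w=Kr$, with pressure $\pi$ of mean zero. Then $\theta w-K(\theta r)$ solves (2.3) with
$$
f=\pi\nabla\theta-\alpha_1\big(2(\nabla\theta\cdot\nabla)w+w\Delta\theta\big),\quad a=w\cdot\nabla\theta,\quad b_1=0,\quad b_2=(\partial_\eta\theta)w .
$$
By (2.4) with $k=2$, the operator $[\theta,K]$ is bounded from $X$ to $H^4$. So $[\theta,\nabla^2K]$ is bounded into $H^2$ and compact into $H^1$. This settles $L_0(y)$. Finally,
$$
L(m)r-L_0(Km)r=\big(L_0'(Km)Kr\big)m-(Kr\cdot\nabla)m
$$
defines a compact operator, because $K:X\to Y$ is compact. ∎

**Lemma 3.4.** *Let $\mathcal K$ be a compact set of pairs $(u,L)$ in $C([0,T];Y)\times C([0,T];\mathscr L(X))$, with $u\in L^\infty(0,T;\widetilde W)$ and each $L(t)$ pseudolocal. Fix $\theta\in C^1(\overline D)$ and put $\theta(t)=\theta\circ\Phi_u(t_0,t)$. Then the vectors*
$$
\big(\theta(t)E(t,s)-E(t,s)\theta(s)\big)z,\qquad (u,L)\in\mathcal K,\quad t,s,t_0\in[0,T],\quad \|z\|\le1,
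$$
*all lie in one compact subset of $X$.*

*Proof.* If $r$ solves (3.1), then $\theta(t)r$ solves it with the source $[\theta(t),L(t)]r$. Therefore
$$
\theta(t)E(t,s)-E(t,s)\theta(s)=\int_s^tE(t,\sigma)[\theta(\sigma),L(\sigma)]E(\sigma,s)\,d\sigma. \tag{3.8}
$$
By (T3), the commutators form a norm compact family of compact operators. They therefore map a bounded set into a single compact set. By strong continuity, the operators $E(t,\sigma)$ map that set into another compact set. Its closed absolutely convex hull is compact, and a multiple of this hull contains the integrals. ∎

## 4. A density result

This section shows that the cubic term, fed by forces in one ball, reaches the whole domain.

**Proposition 4.1.** *Let $O_0\subset D$ be an open ball. Suppose that $\varphi\in X^*$ annihilates $\nabla H^2$, $\mathcal D(O_0)$, and $G(h,h,h)$ for all $h\in\mathcal D(O_0)$. Then $\varphi=0$.*

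We extend $\varphi$, $K$, $\mathcal T$ and $G$ to complex fields by complex (multi)linearity. By polarization, the property
$$
\langle\varphi,G(h_1,h_2,h_3)\rangle=0\quad\text{for all }h_1,h_2,h_3\in\mathcal D(O) \tag{4.1}
$$
holds for $O=O_0$.

### 4.1. Unique continuation

**Lemma 4.2.** *Let $w$ be a divergence free distribution on a connected open set $O$. Assume that $\langle w,v(\zeta)\rangle=0$ for all divergence free $\zeta\in\mathcal D(O)$. If $w$ vanishes on a nonempty open subset, then $w=0$.*

*Proof.* The field $w-\alpha_1\Delta w$ is a gradient and is divergence free. Thus $\Delta(1-\alpha_1\Delta)w=0$, and $w$ is analytic. ∎

Let $O$ be the connected component of $D\setminus\operatorname{supp}\varphi$ that contains $O_0$. We claim that (4.1) holds for this $O$.

Fix $h_2,h_3\in\mathcal D(D)$. The distribution $w:h\mapsto\langle\varphi,G(h,h_2,h_3)\rangle$ is divergence free, since $K$ annihilates gradients. If $\zeta\in\mathcal D(O)$ is divergence free, then $Kv(\zeta)=\zeta$. Hence $G(v(\zeta),h_2,h_3)\in\mathcal D(O)$ and $\langle w,v(\zeta)\rangle=0$. Lemma 4.2 now lets us replace $O_0$ by $O$ in (4.1), one argument at a time.

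### 4.2. Enlarging a ball

**Lemma 4.3.** *Let $x_0\in D$ and $0<\rho<\operatorname{dist}(x_0,\Gamma)$. If $\varphi$ vanishes on the ball $B(x_0,\rho)$ and (4.1) holds for this ball, then $\varphi$ vanishes on a larger concentric ball.*

*Proof.* Take $x_0=0$ and write $B_s=B(0,s)$. Fix $R\in(\rho,\operatorname{dist}(0,\Gamma))$, and then $\rho_0,\rho_1$ with
$$
\rho/2<\rho_0<\rho<\rho_1<\rho_0^{4/5}R^{1/5}.
$$

*Step 1: multipoles.* For an orthonormal pair $(e,e')$ in $\mathbb R^d$ and $j\ge1$, put
$$
Z(x)=\frac{(e+ie')\cdot x}{|x|^2},\qquad p_j=|x|^{2-d}Z^j .
$$
The function $p_j$ is the Kelvin transform of a harmonic polynomial, so it is harmonic away from $0$. Also $|\nabla^lp_j|\le C_l\,j^l|x|^{2-d-j-l}$.

Let $\chi$ be smooth, equal to $0$ near the origin and to $1$ outside $B_{\rho/2}$. The flux of $\nabla p_j$ through spheres centred at $0$ vanishes, so $\Delta(\chi p_j)\in C_c^\infty(B_\rho)$ has mean zero. Choose $\xi_j\in\mathcal D(B_\rho)$ with $\operatorname{div}\xi_j=-\Delta(\chi p_j)$, and put $h_j=v(\xi_j)\in\mathcal D(B_\rho)$.

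The field $c_j=Kh_j-\xi_j-\nabla(\chi p_j)$ solves (2.3) with $f=0$, $a=0$ and the boundary data of $-\nabla p_j$. By (2.4),
$$
Kh_j=\nabla p_j+c_j\ \text{ on }D\setminus\operatorname{supp}\xi_j\setminus B_{\rho/2},\qquad \|c_j\|_{H^3}\le CR^{-j}. \tag{4.2}
$$
Since $\Delta(\chi p_j)$ is supported in $\overline B_{\rho/2}$, we may and do take $\xi_j\in\mathcal D(B_{\rho_0})$.

Let $n=n_1+n_2+n_3$ be large, with each $n_l\ge n/5$, and define
$$
\mathcal H=\operatorname{div}\mathcal T\big(\nabla^2p_{n_1},\nabla^2p_{n_2},\nabla^2\overline{p_{n_3}}\big).
$$
This field is homogeneous of degree $-n-3d-1$. Expand $G(h_{n_1},h_{n_2},\overline{h_{n_3}})$ on $D\setminus\overline B_{\rho_0}$ by means of (4.2). The main term is $8\mathcal H$. Every other term contains some $c_{n_l}$, so its $H^1$ norm there is at most $Cn^8\rho_0^{-n}(\rho_0/R)^{n/5}$.

Let $w=\chi_1\varphi$, where $\chi_1\in C_c^\infty(D)$ equals $1$ on $B_R$. This distribution has compact support in $\mathbb R^d\setminus\{0\}$. The $H^1$ norm of $(1-\chi_1)\mathcal H$ is at most $Cn^8R^{-n}$. Since $\varphi$ vanishes on $B_\rho$, (4.1) yields $|\langle w,\mathcal H\rangle|\le C\rho_1^{-n}$.

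Define distributions on the unit sphere $\mathbb S$ by
$$
\langle w_n,f\rangle=\big\langle w,\ |x|^{-n-3d-1}f(x/|x|)\big\rangle .
$$
We have shown that, uniformly in $(e,e')$,
$$
|\langle w_n,\mathcal H|_{\mathbb S}\rangle|\le C\rho_1^{-n}. \tag{4.3}
$$

*Step 2: the shape of $\mathcal H$.* Fix $k\in\mathbb Z$. For large $n\equiv k\pmod2$, take
$$
n_3=\frac{n-k}2,\qquad n_1=\Big\lfloor\frac{n+k}4\Big\rfloor,\qquad n_2=\frac{n+k}2-n_1 .
$$
The field $\mathcal H$ contains seven derivatives. Terms of order $n^7$ arise only when each derivative falls on a power of $Z$ or $\overline Z$. On $\mathbb S$ we have $|Z|\le1$, and a direct computation gives $\nabla Z\cdot\nabla Z=0$. Hence, on $\mathbb S$,
$$
\mathcal H=\tfrac23n_1^2n_2^2n_3^3\,(\nabla Z\cdot\nabla\overline Z)^3\,Z^{n_1+n_2-4}\,\overline Z^{\,n_3-3}\,\nabla Z+O\big(n^6|Z|^{n-7}\big).
$$

The set where $|Z|=1$ is the circle $\sigma(t)=e\cos t+e'\sin t$. On this circle,
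$$
Z=e^{it},\qquad \nabla Z=e^{it}(i\sigma'-\sigma),\qquad \nabla Z\cdot\nabla\overline Z=2 .
$$
The measure $|Z|^{n-7}dS$ has mass comparable to $n^{-(d-2)/2}$. After normalization it converges weakly to the uniform measure on the circle. So there are constants $\kappa_n\ge1$ such that
$$
\frac1{\kappa_n}\int_{\mathbb S}\mathcal H\cdot\overline f\,dS\longrightarrow\int_0^{2\pi}e^{ikt}\,(i\sigma'-\sigma)\cdot\overline f(\sigma)\,dt \tag{4.4}
$$
for every continuous $f$.

*Step 3: separating the angular variable.* The orthogonal group acts on $L^2(\mathbb S;\mathbb C^d)$ by $f\mapsto Qf(Q^{-1}\cdot)$. Its isotypic components are finite dimensional spaces of smooth fields, and their span is dense in $C^\infty(\mathbb S;\mathbb C^d)$. Let $\mathcal P$ be one of them, with orthogonal projector $\Pi$.

The projector $\Pi$ is an average of the action against a bounded function on the group. The action merely replaces $(e,e')$ by $(Qe,Qe')$ in $\mathcal H$. Thus (4.3) gives
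$$
|\langle w_n,\Pi\mathcal H\rangle|\le C\rho_1^{-n}. \tag{4.5}
$$

Since $-I$ is central, the fields in $\mathcal P$ are all odd or all even. We let $k$ range over the even integers in the first case and over the odd integers in the second. By (4.4), $\kappa_n^{-1}\Pi\mathcal H$ converges to some $f_{e,e',k}\in\mathcal P$.

These limits span $\mathcal P$. Indeed, let $f\in\mathcal P$ be orthogonal to all of them. The function $(i\sigma'-\sigma)\cdot\overline f(\sigma)$ has only Fourier modes of the chosen parity, so it vanishes. At $t=0$ we get $(ie'-e)\cdot\overline f(e)=0$ for every orthonormal pair. Replacing $e'$ by $-e'$ gives $e\cdot\overline f(e)=e'\cdot\overline f(e)=0$. Hence $f=0$.

Select a basis of $\mathcal P$ among the limits. For large $n$ of the chosen parity, the corresponding vectors $\kappa_n^{-1}\Pi\mathcal H$ form a basis converging to it. By (4.5),
$$
|\langle w_n,f\rangle|\le C_f\,\rho_1^{-n}\qquad\text{for }f\in\mathcal P,\quad n=n_0+2j,\quad j\ge0, \tag{4.6}
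$$
where $n_0$ depends on $\mathcal P$.

*Step 4: the radial variable.* For $f\in\mathcal P$, define a compactly supported distribution on $(0,\infty)$ by
$$
\langle\mu,\psi\rangle=\big\langle w,\ |x|^{-n_0-3d-1}\psi(|x|^{-2})f(x/|x|)\big\rangle .
$$
By (4.6), its $j$-th moment is $O(\rho_1^{-2j})$. Its Fourier transform is therefore entire of exponential type at most $\rho_1^{-2}$. The Paley–Wiener–Schwartz theorem shows that $\mu$ vanishes on $(\rho_1^{-2},\infty)$.

So $w$ annihilates $\psi(|x|)f(x/|x|)$ for every $\psi\in C_c^\infty(0,\rho_1)$. The radius $\rho_1$ does not depend on $\mathcal P$, and these products span a dense subspace of $\mathcal D(B_{\rho_1}\setminus\{0\})$. Hence $\varphi$ vanishes on $B_{\rho_1}$. ∎

### 4.3. Fields with prescribed boundary values

Let $\delta=\operatorname{dist}(\cdot,\Gamma)$. Given a smooth tangent field $b$ on $\Gamma$, extend it constantly along the normals. For $j=0,1,2$, set
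$$
\mathcal E_jb=\operatorname{div}\Big(\chi_\Gamma\frac{\delta^{j+1}}{j+1}\,(b\otimes\nabla\delta-\nabla\delta\otimes b)\Big),
$$
where $\chi_\Gamma$ is a cutoff equal to $1$ near $\Gamma$ and supported in a tubular neighbourhood. The field $\mathcal E_jb$ is smooth and divergence free. Near $\Gamma$ it equals $\delta^jb$ plus $\delta^{j+1}$ times a smooth field. In particular, on $\Gamma$,
$$
\mathcal E_1b=0,\qquad A(\mathcal E_1b)\eta=-b,\qquad \mathcal E_2b=0,\qquad \nabla\mathcal E_2b=0,\qquad v(\mathcal E_2b)=-2\alpha_1b .
$$
We can therefore choose first $b'$ and then $b''$ so that $y_b=\mathcal E_0b+\mathcal E_1b'+\mathcal E_2b''$ satisfies
$$
y_b\in\widetilde W\cap C^\infty(\overline D),\qquad y_b=b\ \text{ and }\ v(y_b)_{\tan}=0\ \text{ on }\Gamma. \tag{4.7}
$$

**Lemma 4.4.** *For each $x_0\in\Gamma$, the vectors $\nabla_\Gamma|A(y_b)|^2(x_0)$ span $T_{x_0}\Gamma$.*

*Proof.* On $\Gamma$, the tangential block of $A(y_b)$ is $\Sigma(b)=\nabla b+\nabla b^T$, with covariant derivatives. The mixed block and the full trace vanish. So $|A(y_b)|^2=|\Sigma(b)|^2+(\operatorname{tr}\Sigma(b))^2$.

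In normal coordinates $x$ on $\Gamma$ centred at $x_0$, take $b=(1+\xi\cdot x)x$ near $x_0$. Then
$$
\Sigma(b)=2(1+\xi\cdot x)I+\xi\otimes x+x\otimes\xi+O(|x|^2).
$$
The gradient in question is $8d^2\xi$, and $\xi$ is arbitrary. ∎

### 4.4. Proof of Proposition 4.1

Let $O$ be as in Section 4.1. If $O\ne D$, there is $x_0\in O$ with $\operatorname{dist}(x_0,\partial O)<\operatorname{dist}(x_0,\Gamma)$. Lemma 4.3, applied with $\rho=\operatorname{dist}(x_0,\partial O)$, then contradicts the definition of $O$. Thus $O=D$.

It follows that $\langle\varphi,f\rangle$ depends only on $f|_\Gamma$, so we regard $\varphi$ as a distribution on $\Gamma$. Since it annihilates gradients, it annihilates all smooth normal fields and all fields $\nabla_\Gamma p$ with $p\in C^\infty(\Gamma)$. By continuity, the identity in (4.1) holds for $h_l\in(H^1_0)^d+\nabla H^2$.

This space contains every smooth field whose tangential trace is a surface gradient. In particular it contains $v(y_b)$ and $v(z)$, where $z=\mathcal E_2\nabla_\Gamma p\in\widetilde W$. With $A=A(y_b)$, we deduce that $\varphi$ annihilates
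$$
\operatorname{div}\big(|A|^2A(z)+2(A:A(z))A\big).
$$
We have $A(z)=2\delta(\nabla_\Gamma p\otimes\nabla\delta+\nabla\delta\otimes\nabla_\Gamma p)+O(\delta^2)$ and $(A\eta)_{\tan}=0$. So the trace of the last field is $2|A|^2\nabla_\Gamma p$.

Since $\varphi$ also annihilates $\nabla_\Gamma(|A|^2p)$, it annihilates $p\nabla_\Gamma|A(y_b)|^2$ for all $p$ and $b$. By Lemma 4.4 and a partition of unity, these fields span all smooth tangent fields. Hence $\varphi=0$. ∎

## 5. Approximate controllability and sweeping flows

In Sections 5–7 we assume (i) of Theorem 2.1. Fix a relatively open set $\omega_0$ with $\overline{\omega_0}\subset\omega$ that meets every component of $\Gamma$. Fix also a ball $O_0\subset\omega_0\cap D$. Put
$$
X_0=\{U\in X:\operatorname{supp}U\subset\overline{\omega_0}\},\qquad \mathcal G=X_0+\nabla H^2 .
$$
We give $\mathcal G$ the Hilbert norm of a quotient of $X_0\times\nabla H^2$. By Lemma 3.2, a solution of (3.2) with $g\in L^2(0,T;\mathcal G)$ yields a trajectory controlled from $\omega$.

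A control $g$ is *elementary* if it is a step function of time with values in $\mathcal D(O_0)+\nabla C^\infty(\overline D)$.

### 5.1. Fast approximate controllability

**Proposition 5.1.** *Let $\beta\ne0$, $m_0,z\in X$ and $\varepsilon>0$. There are $\tau\in(0,\varepsilon)$ and a solution of (3.2) on $[0,\tau]$, with elementary control, such that*
$$
m(0)=m_0,\qquad \|m(\tau)-m_0-z\|<\varepsilon,\qquad \int_0^\tau\|m\|\,dt<\varepsilon .
$$

*Proof.* Let $\mathcal A$ be the set of $z$ for which this holds for all $m_0$ and $\varepsilon$. It is closed, and it is stable under addition by concatenation.

Let $h\in\mathcal D(O_0)+\nabla C^\infty(\overline D)$ and take $g=h/\tau$ on $(0,\tau)$. By Lemma 3.1 the solution exists and stays bounded as $\tau\to0$. Duhamel's formula and (T2) give
$$
m(\tau)=S_{Km}(\tau,0)m_0+\frac1\tau\int_0^\tau S_{Km}(\tau,s)h\,ds+O(\tau)\longrightarrow m_0+h. \tag{5.1}
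$$
So $h\in\mathcal A$. For later use, note that if $m_0\in H^2$, then $m$ stays bounded in $H^2$ by (3.5), and (5.1) holds in $H^2$.

Next let $h\in\mathcal D(O_0)$, $z=\beta G(h,h,h)$, and let $R$ be large. Apply the previous step to $Rh$, with $\varepsilon=1/R$. Then reset the time to zero and take $g=0$. The field $p=m-Rh$ satisfies $\|p(0)-m_0\|<1/R$. As long as $t\le R^{-3}$ and $\|p\|\le\|m_0\|+\|z\|+1$, we have $\int_0^t\|m\|=O(R^{-2})$ and
$$
\partial_tp+(Km\cdot\nabla)p=N(Rh+p)-R(Km\cdot\nabla)h=R^3z+O(R^2)\quad\text{in }X.
$$
By (T1) and (T2), $p(t)=m_0+tR^3z+o(1)$ as $R\to\infty$, uniformly on this interval. For large $R$ the bound on $p$ is therefore never attained. The solution exists until time $R^{-3}$, and $p(R^{-3})\to m_0+z$. Applying the first step to $-Rh$ shows that $z\in\mathcal A$.

Replacing $h$ by $sh$ multiplies $z$ by $s^3$, which takes every real value. Thus $\mathcal A$ contains the closed span of $\mathcal D(O_0)$, $\nabla C^\infty(\overline D)$ and the fields $G(h,h,h)$. This span is $X$, by Proposition 4.1 and the Hahn–Banach theorem. ∎

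### 5.2. Sweeping flows

We say that $u\in L^1(0,T;\widetilde W)$ is *sweeping* if every path $t\mapsto\Phi_u(t,0)x$, $x\in\overline D$, meets $\omega_0$. By (T3) and compactness of $\overline D$, this is an open condition on $u$.

**Lemma 5.2.** *For every $T>0$ there is a step function $h^*:[0,T]\to\mathcal D(O_0)$ such that $Kh^*$ is sweeping.*

*Proof.* Fix $x\in\overline D$, and let $\xi\in\mathbb R^d$ be orthogonal to $Kh(x)$ for all $h\in\mathcal D(O_0)$. The functional $h\mapsto\xi\cdot Kh(x)$ is represented by some $w\in L^2$, since $K$ maps $L^2$ into $C(\overline D)$. Lemma 4.2, applied on $D\setminus\{x\}$, gives $w=0$. Hence $\xi\cdot y(x)=0$ for all $y\in\widetilde W$. It follows that the vectors $Kh(x)$, $h\in\mathcal D(O_0)$, fill $\mathbb R^d$ if $x\in D$. By (4.7), they fill $T_x\Gamma$ if $x\in\Gamma$.

Consider the group generated by the flows of these fields $Kh$. By the inverse function theorem, each of its orbits is open in $D$ or in $\Gamma$. So the orbits are $D$ and the components of $\Gamma$, and all of them meet $\omega_0$. By compactness, there are elements $\Psi_1,\dots,\Psi_l$ of the group such that the sets $\Psi_j^{-1}(\omega_0)$ cover $\overline D$. Perform $\Psi_1,\Psi_1^{-1},\Psi_2,\Psi_2^{-1},\dots$ in succession, and rescale time. ∎

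**Corollary 5.3.** *If $\beta\ne0$, then for every $T>0$ there is a solution of (3.2) on $[0,T]$, with $m(0)=0$ and elementary control, such that $Km$ is sweeping.*

*Proof.* Divide $[0,T]$ into intervals of length at most $\gamma<1$ on which $h^*$ is constant. On an interval of length $\ell$, first use Proposition 5.1 with $\varepsilon=\gamma\ell$ to approach the value of $h^*$. Then set $g=0$ until the interval ends.

During this second stage, Lemma 3.1, Duhamel's formula and (T2) give $\|m-h^*\|=o(1)$ as $\gamma\to0$. This is uniform over the intervals, because $h^*$ takes finitely many values. Summing gives $\int_0^T\|m-h^*\|\to0$. So $Km$ is sweeping for small $\gamma$. ∎

## 6. Linearized state equation

A *reference solution* is a solution $\bar m\in C([0,T];H^2)$ of (3.2), with control in $L^2(0,T;\mathcal G)$, whose velocity $\bar y=K\bar m$ is sweeping.

The transport term loses a derivative, so we study the linearized equation for a whole family of transport fields. For $0<\gamma\le1$, let
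$$
\mathcal C_\gamma=\big\{\bar y+Kr:\ \|r\|_{L^\infty(0,T;X)}\le\gamma,\ \ \|\partial_tr\|_{L^2(0,T;L^2)}\le1\big\}.
$$
This set is convex. By the Arzelà–Ascoli theorem and weak compactness, it is compact in $C([0,T];Y)$, and we give it that topology. It shrinks to $\bar y$ as $\gamma\to0$.

For $u\in\mathcal C_\gamma$, let $E_u$ be the propagator of (3.1) with $L(t)=L(\bar m(t))$. Define
$$
\Lambda_u:L^2(0,T;\mathcal G)\to X,\qquad \Lambda_ug=\int_0^TE_u(T,t)g(t)\,dt .
$$
We call $\bar m$ *nondegenerate* if $\Lambda_{\bar y}$ is onto.

### 6.1. Controllability up to a compact operator

**Lemma 6.1.** *For small $\gamma$ there are bounded operators $\mathcal R_u:X\to L^2(0,T;X_0)$, strongly continuous in $u\in\mathcal C_\gamma$, such that the operators $\Lambda_u\mathcal R_u-I$ map the unit ball into one compact set. In particular, the range of $\Lambda_{\bar y}$ is closed and has finite codimension.*

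*Proof.* Since $\bar y$ is sweeping, there are a finite smooth partition of unity $(\theta_j)$ on $\overline D$ and closed intervals $I_j\subset[0,T]$ of positive length with the following property. For $u=\bar y$ and $t\in I_j$, the function $\theta_j(t)=\theta_j\circ\Phi_u(T,t)$ has its support in $\omega_0$. By (T3), this remains true for $u\in\mathcal C_\gamma$ if $\gamma$ is small. Set
$$
(\mathcal R_uz)(t)=\sum_j\frac{\mathbf 1_{I_j}(t)}{|I_j|}\,\theta_j(t)E_u(t,T)z .
$$
Since $\sum_j\theta_j=1$,
$$
\Lambda_u\mathcal R_uz-z=\sum_j\frac1{|I_j|}\int_{I_j}\big(E_u(T,t)\theta_j(t)-\theta_j(T)E_u(T,t)\big)E_u(t,T)z\,dt. \tag{6.1}
$$
Lemmas 3.3 and 3.4 give the compactness. The range of $\Lambda_{\bar y}$ contains that of the Fredholm operator $\Lambda_{\bar y}\mathcal R_{\bar y}$, which proves the last assertion. ∎

### 6.2. A nondegenerate reference solution

**Proposition 6.2.** *If $\beta\ne0$ and $T_0>0$, there is a nondegenerate reference solution on some interval $[0,T]$ with $T<T_0$.*

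*Proof.* Consider all reference solutions of duration less than $T_0$. They exist by Corollary 5.3 and Lemma 3.1. To each one associate the space
$$
\mathcal N=\{\psi\in X^*:\ \langle\psi,E_{\bar y}(0,t)k\rangle=0\ \text{ for all }t\in[0,T],\ k\in\mathcal G\}.
$$
The map $\psi\mapsto\psi\circ E_{\bar y}(0,T)$ identifies $\mathcal N$ with the annihilator of the range of $\Lambda_{\bar y}$. By Lemma 6.1, $\mathcal N$ is finite dimensional. Choose a solution for which $\dim\mathcal N$ is minimal. It suffices to show that $\mathcal N=\{0\}$.

Let $\psi\in\mathcal N$ and $\varphi=\psi\circ E_{\bar y}(0,T)$. Then $\varphi$ annihilates $\mathcal G$. Take $h\in\mathcal D(O_0)$, and prolong $\bar m$ to $[T,T+\tau]$ with the control $h/\tau$. For small $\tau$, this is again a reference solution of duration less than $T_0$. Prolongation can only decrease $\mathcal N$, so by minimality it leaves $\mathcal N$ unchanged. Writing $E$ for the prolonged propagator, we get
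$$
\langle\varphi,E(T,t)k\rangle=0\qquad\text{for }t\in[T,T+\tau],\quad k\in\mathcal G. \tag{6.2}
$$

For $k\in\mathcal D(O_0)$, Duhamel's formula for the constant function $k$ reads
$$
E(T,t)k=k+\int_T^tE(T,s)\big((\bar y\cdot\nabla)k-L(\bar m(s))k\big)\,ds .
$$
Both $k$ and $(\bar y\cdot\nabla)k$ belong to $\mathcal G$. Differentiating (6.2) at $t=T+\tau$ therefore gives
$$
\big\langle\varphi,\ E(T,T+\tau)L(\bar m(T+\tau))k\big\rangle=0 .
$$

Let $\tau\to0$. By the $H^2$ version of (5.1), $\bar m(T+\tau)\to\bar m(T)+h$ in $H^2$, and the operators $L(\bar m(s))$ stay bounded. Hence $E(T,T+\tau)=S_{\bar y}(T,T+\tau)+O(\tau)$ tends strongly to the identity. We obtain
$$
\langle\varphi,L(\bar m(T)+h)k\rangle=0\qquad\text{for all }h,k\in\mathcal D(O_0).
$$
The left side is a polynomial in $h$ whose quadratic part is $3\beta\langle\varphi,G(h,h,k)\rangle$. This part must vanish. Taking $k=h$, Proposition 4.1 gives $\varphi=0$, and hence $\psi=0$. ∎

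### 6.3. A uniform right inverse

**Proposition 6.3.** *Let $\bar m$ be nondegenerate. For small $\gamma$, the operators $\Lambda_u$, $u\in\mathcal C_\gamma$, have linear right inverses $\mathcal I_u$ that are uniformly bounded and strongly continuous in $u$.*

*Proof.* The operator $\Lambda_{\bar y}\mathcal R_{\bar y}$ is Fredholm of index zero, so it becomes invertible after the addition of a suitable finite rank operator. Since $\Lambda_{\bar y}$ is onto, that operator can be written as $\Lambda_{\bar y}J$, with $J:X\to L^2(0,T;\mathcal G)$ of finite rank.

Put $\Theta_u=\Lambda_u(\mathcal R_u+J)$. This family is strongly continuous, and $\Theta_{\bar y}$ is invertible. The operators $\Theta_u-I$ map the unit ball into one compact set.

We claim that there is $c>0$ with $\|\Theta_uz\|\ge c\|z\|$ for all $u\in\mathcal C_\gamma$, if $\gamma$ is small. Otherwise there are $u_n\to\bar y$ and unit vectors $z_n$ with $\Theta_{u_n}z_n\to0$. Then $z_n=\Theta_{u_n}z_n-(\Theta_{u_n}-I)z_n$ has a convergent subsequence. Its limit is a unit vector in the kernel of $\Theta_{\bar y}$, which is impossible.

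By the Fredholm alternative, $\Theta_u$ is invertible with $\|\Theta_u^{-1}\|\le1/c$. The identity $\Theta_u^{-1}-\Theta_{u'}^{-1}=\Theta_u^{-1}(\Theta_{u'}-\Theta_u)\Theta_{u'}^{-1}$ gives strong continuity of the inverses. Take $\mathcal I_u=(\mathcal R_u+J)\Theta_u^{-1}$. ∎

## 7. Exact controllability

### 7.1. A local result

We allow a small change of viscosity, which is needed for second grade fluids.

**Proposition 7.1.** *Let $\bar m$ be a nondegenerate reference solution on $[0,T]$. There is $\varepsilon>0$ with the following property. If $\|r_0\|$, $\|r_1\|$ and $|\nu'-\nu|$ are at most $\varepsilon$, then (3.2) with viscosity $\nu'$ has a solution, with control in $L^2(0,T;\mathcal G)$, such that*
$$
m(0)=\bar m(0)+r_0,\qquad m(T)=\bar m(T)+r_1 .
$$

*Proof.* Let $\bar g$ be the control of $\bar m$. The field $m=\bar m+r$ is a solution with control $\bar g+g$ exactly when
$$
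\partial_tr+(u\cdot\nabla)r=L(\bar m)r+Q(r)+g \tag{7.1}
$$
holds with $u=\bar y+Kr$, where
$$
Q(r)=N(\bar m+r)-N(\bar m)-N'(\bar m)r+(\nu'-\nu)\Delta K(\bar m+r).
$$
Take $\varepsilon=\gamma^2$. On the ball of radius $\gamma$ in $C([0,T];X)$, the map $Q$ is bounded by $C\gamma^2$ and has Lipschitz constant at most $C\gamma$.

First fix $u\in\mathcal C_\gamma$. For $r$ in this ball, define
$$
g=\mathcal I_u\Big(r_1-E_u(T,0)r_0-\int_0^TE_u(T,s)Q(r)\,ds\Big),
$$
$$
(\Psi_ur)(t)=E_u(t,0)r_0+\int_0^tE_u(t,s)\big(Q(r)+g\big)\,ds .
$$
Then $\Psi_ur$ takes the values $r_0$ and $r_1$ at $0$ and $T$. The norms of $g$ and $\Psi_ur$ are at most $C\gamma^2$, and $\Psi_u$ has Lipschitz constant at most $C\gamma$. The constants do not depend on $u$ or on small $\gamma$.

For small $\gamma$, $\Psi_u$ is thus a contraction of the ball with constant at most $1/2$. Its fixed point $r_u$ solves (7.1) with the required end values. It depends continuously on $u$, because
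$$
\|r_u-r_{u'}\|_{C([0,T];X)}\le2\|\Psi_ur_{u'}-\Psi_{u'}r_{u'}\|_{C([0,T];X)}
$$
and the operators $E_u$, $\mathcal I_u$ are strongly continuous.

By (7.1), $\|\partial_tr_u\|_{L^2(0,T;L^2)}\le C\gamma\le1$. So $u\mapsto\bar y+Kr_u$ is a continuous map of the compact convex set $\mathcal C_\gamma$ into itself. Schauder's theorem provides a fixed point, and $m=\bar m+r_u$ is the desired solution. ∎

### 7.2. Proof of (i) ⇒ (ii) in Theorem 2.1

We show that any $m_0\in X$ can be joined to any $m_1\in X$ in an arbitrarily short time, by a solution of (3.2) with square integrable control in $\mathcal G$.

This suffices. We join $v(y_0)$ to $0$ and $0$ to $v(y_1)$, each in time less than $T/2$, and stay at rest in between. Lemma 3.2 then gives the required trajectory.

*The case $\beta\ne0$.* Proposition 6.2 gives a nondegenerate reference solution $\bar m$ on an arbitrarily short interval $[0,T_1]$. Let $\varepsilon$ be as in Proposition 7.1. By Proposition 5.1, we can go from $m_0$ to within $\varepsilon$ of $\bar m(0)$ as fast as we wish.

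The substitution $m(t)\mapsto-m(\tau-t)$, $g(t)\mapsto g(\tau-t)$ turns (3.2) into the same equation with $(\nu,\beta)$ replaced by $(-\nu,-\beta)$. Apply Proposition 5.1 to that equation, going from $-m_1$ to within $\varepsilon$ of $-\bar m(T_1)$. Reversing time, we obtain an arbitrarily short solution of the original equation that starts within $\varepsilon$ of $\bar m(T_1)$ and ends exactly at $m_1$. Proposition 7.1 joins the two pieces.

*The case $\beta=\alpha_1+\alpha_2=0$.* Here the scaling argument of [10] applies. First take $\nu=0$ and $T=1$. Approximate the step function of Lemma 5.2 in $L^1(0,1;X)$ by a smooth field $\bar m$ with compact support in $(0,1)\times O_0$, so that $\bar y=K\bar m$ is sweeping. Then $\bar m$ is a reference solution, with control $\partial_t\bar m+\mathcal B(\bar y,\bar m)\in X_0$.

Write $L(\bar m)=L^{(1)}+L^{(2)}$, where
$$
L^{(1)}r=-\sum_jr^j\nabla\bar y^j,\qquad L^{(2)}r=-\mathcal B(Kr,\bar m)\in X_0 .
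$$
The operator $L^{(1)}$ commutes with scalar functions. By (3.8) and (6.1), the linear equation with $L^{(1)}$ in place of $L(\bar m)$ can be driven from $0$ to any element of $X$. Subtracting $L^{(2)}r$ from the control shows that $\bar m$ is nondegenerate.

Now let $\nu$ be the given viscosity. For small $\lambda>0$, Proposition 7.1 gives a solution $m$ on $[0,1]$, with viscosity $\lambda\nu$, going from $\lambda m_0$ to $\lambda m_1$. Then $\lambda^{-1}m(t/\lambda)$ solves (3.2) with viscosity $\nu$ and control $\lambda^{-2}g(t/\lambda)$. It joins $m_0$ to $m_1$ in time $\lambda$. ∎

## 8. Necessity of the geometric condition

### 8.1. Proof of Theorem 2.2

Let $(y,U)$ be a trajectory with $y(T)=y_1$. Suppose that the graph of some path $t\mapsto\Phi_y(t,0)x$ misses $\operatorname{supp}U$. By continuity, the same is true of all paths starting in some ball $O\subset D$ with rational centre and radius.

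For such a ball and $n\in\mathbb N$, let $\mathcal M(O,n)$ be the set of initial values of all trajectories with these properties and with
$$
T+\|y\|_{L^\infty(0,T;H^3)}+\|U\|_{L^2(0,T;X)}\le n .
$$
Let $\mathcal M$ be the union of these countably many sets. We show that each of them is nowhere dense.

Extend each such $y$ by $y_1$ on $[T,n]$. The extended fields are bounded in $L^\infty(0,n;H^3)\cap H^1(0,n;H^2)$. They therefore have compact closure in $C([0,n];Y)$, and Lemma 3.4 applies to the pairs $(y,L_0(y))$.

Let $m$ be given by Lemma 3.2, with $m(T)=v(y_1)$. By (3.6), it solves (3.1) with $u=y$, $L=L_0(y)$ and source $U$. Take $\theta\in C_c^\infty(O)$ equal to $1$ on a smaller ball $O'$, and put $\theta(t)=\theta\circ\Phi_y(0,t)$. Then $\theta(t)U(t)=0$, and so
$$
\theta m(0)=\theta E(0,T)v(y_1)-\int_0^T\big(\theta(0)E(0,s)-E(0,s)\theta(s)\big)U(s)\,ds .
$$
The first term stays in a fixed compact subset of $X$, by strong continuity. The second does too, by Lemma 3.4 and the bound on $U$.

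Since $\operatorname{curl}m(0)=\operatorname{curl}v(y(0))$, the bounded operator
$$
\widetilde W\ni y_0\longmapsto\operatorname{curl}v(y_0)|_{O'}\in L^2(O')
$$
maps $\mathcal M(O,n)$, and hence its closure, into a compact set. This operator is not compact, because $\|\operatorname{curl}v(y_0)\|_2$ is equivalent to the $H^3$ norm on the divergence free fields in $\mathcal D(O')$. So the closure of $\mathcal M(O,n)$ contains no ball, and $\mathcal M$ is meagre.

Finally, if every path meets $\omega$, the Cauchy–Schwarz inequality gives
$$
\operatorname{dist}(x,\omega)^2\le T\int_0^T|y(t,\Phi_y(t,0)x)|^2dt .
$$
The flow preserves volume, so integration in $x$ yields (2.5). ∎

### 8.2. End of the proof of Theorem 2.1

Clearly (ii) implies (iii). Suppose that $\omega$ misses a component of $\Gamma$. Particles on that component never leave it, so they never meet the support of a force confined to $\omega$. By Theorem 2.2 with $y_1=0$, the data that can be brought to rest form a meagre subset of $\widetilde W$. By Baire's theorem this set contains no ball, so (iii) fails. ∎
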